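# Attainable directions of cluster-based Sliced Inverse Regression

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* primary 62G05; secondary 62H30, 44A12

*Keywords:* Sliced Inverse Regression (SIR); Clustering; Linearity condition; Fisher consistency

## Abstract

Cluster-based Sliced Inverse Regression (SIR) partitions the predictor space, runs SIR in each cluster and pools the directions. Its theory assumes the linearity condition in every cluster. We ask which directions the method can return without this assumption. We work with convex polyhedral clusters and a predictor $\mathbf x$ having a density and an exponential moment, and the results hold for almost every index $\beta$. The pooled direction is correct for all links only if every cluster is elliptical. If the density is real analytic, for instance normal, then every partition into two or more clusters admits a smooth link for which classical SIR returns $\beta$ while all clusters return directions orthogonal to $\beta$. If moreover the curve $\mathbb E(\mathbf x|\mathbf x'\beta)$ lies in no hyperplane, any direction can be returned, for finitely many partitions at once. For analytic densities and a two-component mixture response, we also let the number of optimal k-means clusters grow. The population direction then fails to converge to $\beta$ for Baire-generic Hölder links of any exponent below one, and converges for $C^1$ links with almost everywhere nonzero derivative.

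## 1. Introduction

Dimension reduction models describe a response $y$ through a few linear combinations of a predictor $\mathbf x\in\mathbb R^p$, $p\ge2$, with mean $\mu$ and covariance matrix $\Sigma$:

$$y=F(\mathbf x'\beta_1,\dots,\mathbf x'\beta_K,\varepsilon). \tag{1}$$

Here $F$ is unknown and $\varepsilon$ is independent of $\mathbf x$. The target is the effective dimension reduction (e.d.r.) space $E=\mathrm{Span}(\beta_1,\dots,\beta_K)$. SIR (Li, 1991) finds directions in $E$ when the regression of $\mathbf x$ on the indices is linear. This linearity condition holds for all indices exactly when $\mathbf x$ is elliptical (Eaton, 1986). Duan and Li (1991) bounded the bias caused by its failure, and Hall and Li (1993) showed that the failure is typically mild in high dimension. The condition can be enforced by re-weighting (Cook & Nachtsheim, 1994), or avoided by modelling the regression of $\mathbf x$ on the indices (Li & Dong, 2009; Ma & Zhu, 2012).

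Another remedy is clustering. Following the least squares method of Li, Cook, and Nachtsheim (2004), Kuentz and Saracco (2010) split $\mathbb R^p$ by k-means into clusters $C_1,\dots,C_c$. For a single index $\beta$, they compute the SIR direction $b_j$ of each cluster and return the major eigenvector of $BB'$, where $B=[b_1,\dots,b_c]$. They prove consistency under the condition

**(LC)** for each $j$, $\mathbb E(\mathbf x|\mathbf x'\beta,\mathbf x\in C_j)$ is an affine function of $\mathbf x'\beta$.

Later work also gives sufficient conditions. Luo and Guo (2023) assume linearity within mixture components. Wang, Yin, Li, and Tang (2020) aggregate SIR over small neighbourhoods and rely on smoothness.

In this paper we ask the converse question: given the law of $\mathbf x$, the partition and $\beta$, which tuples $(b_1,\dots,b_c)$ can occur? Results on a single population do not answer it. All clusters share one link, a function of one variable, so their errors might be tied together and cancel in $BB'$.

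We show that they cannot cancel for all links, except for a null set of indices. For analytic densities we prove a stronger statement: one link can make each cluster reproduce the moments of the whole population under a different link of its own. The reason is that a linear relation between clusters, if it persists as $\beta$ varies, is a differential equation with constant coefficients, and such an equation can be restricted to one cluster. The algebraic step adapts an idea of Smith, Solmon, and Wagner (1977), who studied when one radiograph in almost any direction determines an object from a finite-dimensional space. To our knowledge, the decoupling of the clusters and its statistical consequences are new.

Section 2 treats the single index model, with a fixed and then a growing number of clusters. Section 3 extends the results for a fixed partition to multiple indices. Section 4 describes all attainable tuples for a standard normal predictor and gives an explicit example. Section 5 concludes, and the longest proof is in the Appendix.

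## 2. Results for single index model

Throughout, $\|\beta\|=1$ and "almost every $\beta$" refers to the uniform measure on the sphere. We write $t=\mathbf x'\beta$ and $\mathcal D=C_c^\infty(\mathbb R)$.

### 2.1. Population version

The results use some of the following assumptions.

**(A1)** $\mathbf x$ has a density $f$, and $\mathbb E\,e^{a\|\mathbf x\|}<\infty$ for some $a>0$.

**(A2)** $f$ is real analytic on $\mathbb R^p$.

**(A3)** For at least one $\beta$, the law of $\mathbb E(\mathbf x|\mathbf x'\beta)$ is not carried by an affine hyperplane.

Assumption (A1) is always in force.

*Comment on (A2) and (A3).* Assumption (A2) holds for finite normal mixtures, and for any predictor with an added independent nondegenerate normal error.

Assumption (A3) holds when the coordinates are independent and at most one is normal. Indeed, suppose $v_0+v'\mathbb E(\mathbf x|t)=0$. Multiplying by $e^{st}/\mathbb Ee^{st}$, taking expectations and expanding in $s$ gives $\sum_i v_i\kappa_{i,m}\beta_i^{m-1}=0$ for $m\ge2$. Here $\beta_i$ is the $i$th coordinate of $\beta$ and $\kappa_{i,m}$ is the $m$th cumulant of the $i$th coordinate of $\mathbf x$. A non-normal coordinate has infinitely many nonzero cumulants (Marcinkiewicz, 1939). Choose distinct $m_1,\dots,m_p\ge2$ with $\kappa_{i,m_i}\ne0$. The determinant of the corresponding $p$ equations is a nonzero polynomial in $\beta$, since different permutations give different monomials. Where it does not vanish, $v=0$.

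In particular, independent coordinates distributed as the sum $(1-\theta)\mathrm{Exp}(1)+\theta\mathcal N(0,1)$, with $0<\theta<1$, satisfy (A1)–(A3). These are the designs simulated by Kuentz and Saracco.

A *partition* is a finite family of convex polyhedra $C_j$ that cover $\mathbb R^p$, have disjoint interiors, and have probabilities $\pi_j>0$. Let $\mu_j$ and $\Sigma_j$ be the mean and covariance matrix of $\mathbf x$ given $\mathbf x\in C_j$. We call the cluster elliptical if this conditional law is. The *slope* of a function $g$ in cluster $j$ is

$$w_j(g)=\pi_j^{-1}\Sigma_j^{-1}\,\mathbb E\big[(\mathbf x-\mu_j)\,g(t)\,\mathbb I_{C_j}\big].$$

A *link* is a continuous function $g:\mathbb R\to(0,1)$. We use the following special case of (1):

$$y=Z+\varepsilon,\qquad Z|\mathbf x\sim\mathrm{Bernoulli}(g(\mathbf x'\beta)), \tag{2}$$

where $\varepsilon\sim\mathcal N(0,1)$ is independent of $(\mathbf x,Z)$. Let $Q_k=\mathcal N(k,1)$. For a slice $s$,

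$$P(y\in s|\mathbf x)=Q_0(s)+g(t)\{Q_1(s)-Q_0(s)\}. \tag{3}$$

Slice $y$ into any two or more intervals of positive length. By (3), each centred slice mean in cluster $j$ is a multiple of $\Sigma_jw_j(g)$, with a nonzero coefficient for the leftmost slice. So if $w_j(g)\neq0$, the SIR matrix of the cluster has rank one and, whatever the slices,

$$b_j=\pm\, w_j(g)/\|w_j(g)\|.$$

We normalize to unit length, as Kuentz and Saracco do for multiple indices. Note that $w_j(g)$ is also the least squares coefficient in cluster $j$ for the model $y=g(t)+\varepsilon$.

### 2.2. Relations between conditional expectations

For a Borel map $\varphi:\mathbb R^p\to\mathbb R^N$ of polynomial growth, let

$$\mathcal N_\varphi(\beta)=\{v\in\mathbb R^N:\ \mathbb E(v'\varphi(\mathbf x)|\mathbf x'\beta)=0\}.$$

**Lemma 1.** *A vector $v$ belongs to $\mathcal N_\varphi(\beta)$ if and only if $\mathbb E[v'\varphi(\mathbf x)t^m]=0$ for all $m\ge0$. Moreover*

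$$\{\mathbb E[\varphi(\mathbf x)h(t)]:h\in\mathcal D\}=\mathcal N_\varphi(\beta)^\perp,$$

*and this space contains $\mathbb E[\varphi(\mathbf x)g(t)]$ for every Borel $g$ of polynomial growth.*

**Proof.** The signed measure $A\mapsto\mathbb E[v'\varphi(\mathbf x)\mathbb I_{t\in A}]$ has an exponential moment. So it vanishes if and only if its moments vanish, and also if and only if it annihilates $\mathcal D$. The last equivalence identifies the orthogonal complement of the displayed linear space. The final assertion follows by conditioning on $t$. □

A polynomial map $v:\mathbb R^p\to\mathbb R^N$ is called homogeneous if its nonzero entries are homogeneous of a common degree. We write $v(\partial)'(\varphi f)$ for the distribution $\sum_i v_i(\partial_1,\dots,\partial_p)(\varphi_if)$.

**Lemma 2.** *(i) There are homogeneous polynomial maps $v^1,\dots,v^s$ whose values at $\beta$ lie in $\mathcal N_\varphi(\beta)$ for every $\beta$, and form a basis of it for almost every $\beta$. Here $s=\min_\beta\dim\mathcal N_\varphi(\beta)$.*

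*(ii) A homogeneous polynomial map $v$ satisfies $v(\beta)\in\mathcal N_\varphi(\beta)$ for every $\beta$ if and only if $v(\partial)'(\varphi f)=0$ on $\mathbb R^p$.*

**Proof.** (i) Let $M(\xi)$ be the matrix with rows $\mathbb E[\varphi(\mathbf x)'(\mathbf x'\xi)^m]$, $m\geq0$. Row $m$ is homogeneous of degree $m$, and $\ker M(\beta)=\mathcal N_\varphi(\beta)$ by Lemma 1. The maximal rank is $r=N-s$. Choose an $r\times r$ minor $D(\xi)\not\equiv0$, with $D=1$ if $r=0$.

For each of the $s$ columns outside this minor, Cramer's rule gives a vector annihilated by the $r$ chosen rows. Its entry is $D$ in that column and zero in the other outside columns. Its remaining entries are signed minors of the same rows, so it is homogeneous. Where $D(\xi)\ne0$, the chosen rows span the row space, and these vectors form a basis of $\ker M(\xi)$. By continuity they lie in the kernel for all $\xi$.

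(ii) The function $L(\xi)=\mathbb E[\varphi(\mathbf x)e^{\xi'\mathbf x}]$ is holomorphic on $\{\xi\in\mathbb C^p:\|\mathrm{Re}\,\xi\|<a\}$. Near the origin,

$$v(\xi)'L(\xi)=\sum_{m\geq0} v(\xi)'\,\mathbb E[\varphi(\mathbf x)(\mathbf x'\xi)^m]/m!.$$

The terms are homogeneous of distinct degrees. Hence $M(\xi)v(\xi)\equiv0$ if and only if $v'L\equiv0$, that is, if and only if $v'L$ vanishes on $i\mathbb R^p$. Up to sign, the restriction of $v'L$ to $i\mathbb R^p$ is the Fourier transform of the tempered distribution $v(\partial)'(\varphi f)$. □

### 2.3. Necessity of the linearity condition

Fix a partition and let $W(\beta)=\{(w_1(h),\dots,w_c(h)):h\in\mathcal D\}$. By Lemma 1, this linear space contains the slopes of every function of polynomial growth. Taking $g(t)=t$ gives $(\beta,\dots,\beta)\in W(\beta)$.

**Lemma 3.** *For almost every $\beta$:*

*(i) if cluster $j$ is not elliptical, then (LC) fails in it, and some $w\in W(\beta)$ has $w_j$ not collinear with $\beta$;*

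*(ii) the linear forms $\beta'w_1,\dots,\beta'w_c$ on $W(\beta)$ are pairwise distinct.*

**Proof.** (i) All slopes of cluster $j$ are collinear with $\beta$ if and only if $\mathbb E(\mathbf x-\mu_j|t,\mathbf x\in C_j)$ is almost surely collinear with $\Sigma_j\beta$. This is equivalent to (LC) in that cluster. By Lemma 1 it is also equivalent to the vanishing of the homogeneous polynomials $\beta\wedge w_j(t^m)$, $m\ge0$. It therefore holds either on a null set or for every $\beta$.

In the second case, $\mathbf z=\Sigma_j^{-1/2}(\mathbf x-\mu_j)$ satisfies $\mathbb E(u'\mathbf z|v'\mathbf z)=0$ within the cluster whenever $u\perp v$. By Eaton (1986), a vector with this property is spherical.

(ii) Fix $j\ne k$. The quantities $\beta'w_j(t^m)-\beta'w_k(t^m)$ are homogeneous polynomials in $\beta$, so it suffices to show that one of them is nonzero. If all were zero, Lemma 1 would give $\beta'w_j(g)=\beta'w_k(g)$ for every $\beta$ and every $g$ of polynomial growth. By convexity we can choose $\beta$ and $d$ with $t\le d$ on $C_j$ and $t\ge d$ on $C_k$. For $g(t)=\min(t,d)$ we get $w_j(g)=\beta$ and $w_k(g)=0$, a contradiction. □

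**Lemma 4.** *Let $W$ be a linear subspace of $(\mathbb R^p)^c$ containing $(\beta,\dots,\beta)$, on which the forms $\beta'w_k$ are pairwise distinct. Suppose some element of $W$ has a component not collinear with $\beta$. Then, outside the zero set of a nonzero polynomial on $W$, all $w_k$ are nonzero and $\beta$ is not an eigenvector of $\sum_k w_kw_k'/\|w_k\|^2$.*

**Proof.** Choose $j$ and $e\perp\beta$ with $e'w_j\not\equiv0$ on $W$. Put $q_k=\|w_k\|^2$ and

$$P(w)=\sum_k(\beta'w_k)(e'w_k)\prod_{l\ne k}q_l .$$

It suffices to prove $P\not\equiv0$, since $P\prod_kq_k$ is then the required polynomial.

The form $q_j$ is positive semidefinite of rank at least two. It is therefore irreducible, hence prime, in the ring of real polynomials on $W$. If $P\equiv0$, then $q_j$ divides $(\beta'w_j)(e'w_j)\prod_{l\ne j}q_l$. It cannot divide a nonzero linear form, so $q_j=\lambda q_k$ for some $k\ne j$. Evaluating at $(\beta,\dots,\beta)$ gives $\lambda=1$. Differentiating at that point gives $\beta'w_j=\beta'w_k$ on $W$, a contradiction. □

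If every cluster is elliptical, (LC) holds for all $\beta$ and the theory of Kuentz and Saracco applies. Theorem 1 is the converse.

**Theorem 1.** *Assume (A1), and suppose that some cluster is not elliptical. For almost every $\beta$ and every link $g_0$, there is $h\in\mathcal D$ such that, for all sufficiently small $\eta\ne0$, the link $g_0+\eta h$ has nonzero slopes in all clusters and $\beta$ is not an eigenvector of $BB'$.*

**Proof.** By Lemma 3, Lemma 4 applies to $W(\beta)$. Choose $w^*\in W(\beta)$ at which its polynomial is nonzero, and $h\in\mathcal D$ such that $g_0+h$ has slopes $w^*$. Evaluated at the slopes of $g_0+\eta h$, the polynomial becomes a nonzero polynomial in $\eta$, which has finitely many roots. □

If $g_0$ is the logistic function, the perturbed link is still smooth and strictly increasing. Monotonicity therefore does not restore consistency.

### 2.4. Decoupling of the clusters

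Theorem 2 is the main tool. We deduce from it the largest possible error in Theorem 3 and the loss of identifiability in Theorem 4.

**Theorem 2.** *Assume (A1) and (A2). Let $A_1,\dots,A_N$ be disjoint Borel sets with nonempty interiors, and let $\psi$ be a vector of polynomials on $\mathbb R^p$. For almost every $\beta$, and for all Borel functions $g_1,\dots,g_N$ of polynomial growth, there is a single $h\in\mathcal D$ such that*

$$\mathbb E[\psi(\mathbf x)\,h(t)\,\mathbb I_{A_j}]=\mathbb E[\psi(\mathbf x)\,g_j(t)],\qquad j=1,\dots,N.$$

**Proof.** Let $\varphi=(\psi\mathbb I_{A_1},\dots,\psi\mathbb I_{A_N})$, and let $v=(v_1,\dots,v_N)$ be one of the maps of Lemma 2(i), written in blocks. By Lemma 2(ii),

$$\sum_j v_j(\partial)'(\psi f\,\mathbb I_{A_j})=0 .$$

On the interior of $A_j$ only the $j$th term remains, so $v_j(\partial)'(\psi f)=0$ there. This function is analytic, so it vanishes on $\mathbb R^p$. Lemma 2(ii), applied now to $\psi$, gives $v_j(\beta)\in\mathcal N_\psi(\beta)$.

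Thus $\mathcal N_\varphi(\beta)\subset\mathcal N_\psi(\beta)^N$ for almost every $\beta$. Take orthogonal complements and apply Lemma 1. □

From now on $\psi(x)=(1,x')'$.

**Theorem 3.** *Assume (A1) and (A2), and fix a partition with $c\ge2$. For almost every $\beta$, there is $h\in\mathcal D$ such that $\mathrm{Cov}(\mathbf x,h(t))$ is a nonzero multiple of $\Sigma\beta$, while*

$$w_j(h)\ne0\quad\text{and}\quad\beta'w_j(h)=0,\qquad j=1,\dots,c.$$

*Consequently, in model (2) with $g=\frac12+\eta h$ and $\eta>0$ small, classical SIR returns $\pm\beta$ and cluster-based SIR returns a direction orthogonal to $\beta$.*

**Proof.** We first discard a null set of indices. Since $f>0$ almost everywhere, the law of cluster $j$ has support $C_j$. A convex support of an elliptical law with a density is an ellipsoid or $\mathbb R^p$, and $C_j$ is neither. By Lemma 3(i), for almost every $\beta$ the slopes of each cluster span a space of dimension at least two.

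Since $\mathrm{Trace}(\Sigma_j^{-1}\Sigma)>0$, we also have $\beta'\Sigma_j^{-1}\Sigma\beta\ne0$ for almost every $\beta$. Finally, each $\mu_j$ is interior to $C_j$, so the means are distinct and some $\mu_l$ differs from $\mu$. Then $\beta'\Sigma_l^{-1}(\mu-\mu_l)\ne0$ for almost every $\beta$.

For $u$ of polynomial growth, let $T_ju\in\mathcal D$ be a function given by Theorem 2 for the interiors of the clusters, with $g_j=u$ and the other $g_k$ zero. Then $w_k(T_ju)=0$ for $k\ne j$, and

$$w_j(T_ju)=\pi_j^{-1}\Sigma_j^{-1}\mathbb E[(\mathbf x-\mu_j)u(t)],\qquad \mathrm{Cov}(\mathbf x,T_ju(t))=\mathrm{Cov}(\mathbf x,u(t)).$$

Put $h_j=T_j(t-\mu'\beta)$. Then $w_j(h_j)=\pi_j^{-1}\Sigma_j^{-1}\Sigma\beta$ and $\mathrm{Cov}(\mathbf x,h_j(t))=\Sigma\beta$. Define

$$\Pi h=h-\sum_j\frac{\beta'w_j(h)}{\beta'w_j(h_j)}\,h_j .$$

Let $\mathcal G$ be the space of $h\in\mathcal D$ such that $\beta'w_j(h)=0$ for all $j$ and $\mathrm{Cov}(\mathbf x,h(t))$ is a multiple of $\Sigma\beta$. If $h\in\mathcal D$ and $\mathrm{Cov}(\mathbf x,h(t))=0$, then $\Pi h\in\mathcal G$.

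Given $j$, choose $u\in\mathcal D$ with $w_j(u)$ not collinear with $w_j(h_j)$, and choose $k\ne j$. Then $\Pi(u-T_ku)$ belongs to $\mathcal G$ and has nonzero slope in cluster $j$. Likewise $\Pi(T_l1)$ belongs to $\mathcal G$, and its covariance with $\mathbf x$ is nonzero because $\beta'w_l(T_l1)\neq0$.

So none of the $c+1$ linear maps $h\mapsto w_j(h)$ and $h\mapsto\mathrm{Cov}(\mathbf x,h(t))$ is identically zero on $\mathcal G$. A real vector space is not a finite union of proper subspaces, so some $h\in\mathcal G$ avoids all their kernels. The last assertion follows from (3), since $BB'\beta=0$. □

**Theorem 4.** *Assume (A1)–(A3), and fix finitely many partitions, possibly including the one with $c=1$. For almost every $\beta$ and every unit vector $b$, there are smooth links $g$ and $\tilde g$ such that, in every cluster of every one of these partitions:*

*(i) model (2) with $(g,\beta)$ has SIR direction $\pm b$;*

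*(ii) models (2) with $(g,\beta)$ and with $(\tilde g,b)$ have the same law of $y$ and the same inverse regression curve $\mathbb E(\mathbf x|y)$.*

**Proof.** Let $A_1,\dots,A_N$ be the nonempty intersections of interiors of clusters, one from each partition. By (A3) and Lemma 2(i), $\mathcal N_\psi(\beta)=\{0\}$ for almost every $\beta$. By Lemma 1, the right-hand sides in Theorem 2 are then arbitrary vectors of $\mathbb R^{p+1}$. So there is $h\in\mathcal D$ with

$$\mathbb E[\psi(\mathbf x)h(\mathbf x'\beta)\mathbb I_{A_i}]=\mathbb E[\psi(\mathbf x)(\mathbf x'b)\mathbb I_{A_i}],\qquad i=1,\dots,N .$$

Each cluster is a union of sets $A_i$ up to a null set, so all slopes of $h$ equal $b$.

Lemma 1, applied with index $b$, gives $\tilde h\in\mathcal D$ such that $\tilde h(\mathbf x'b)$ has these same moments. Take $g=\frac12+\eta h$ and $\tilde g=\frac12+\eta\tilde h$ with $\eta>0$ small. By (3), $\mathbb E[\psi(\mathbf x)\mathbb I_{y\in s}\mathbb I_C]$ is the same in both models for every Borel set $s$ and every cluster $C$. □

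By (i), no rule for choosing $c$ in a finite range avoids the wrong answer $b$. By (ii), no other slicing or pooling of these inverse regression curves can be correct for both models.

The iterative implementation of Kuentz and Saracco, which re-clusters on the current index, is also covered. Fix $b$ first, and add to the family the partitions into slabs obtained by clustering $\mathbf x'b$. For almost every $\beta$, there is then a link for which the population iteration starts at $b$ and stays there.

### 2.5. Growing number of clusters

So far the link depends on the partitions. We now fix the link and let $c\to\infty$. For each $c$, choose $c$ centres minimizing the expected squared distance from $\mathbf x$ to the nearest centre, and use their Voronoi partition. Let $b_{[c]}$ be any major unit eigenvector of $BB'$. A cluster with zero slope may be assigned any unit vector.

For $0\le\alpha<1$, take the closure of the bounded Lipschitz functions under the norm

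$$\|g\|_\alpha=\sup|g|+\sup_{s\ne u}\frac{|g(s)-g(u)|}{|s-u|^\alpha}.$$

Let $\mathcal L_\alpha$ be the open subset on which $0<\inf g\le\sup g<1$.

**Theorem 5.** *Assume (A1), (A2) and model (2).*

*(a) For almost every $\beta$ and every $\alpha\in[0,1)$, there is a dense $G_\delta$ set of links in $\mathcal L_\alpha$ for which all slopes are nonzero for every $c$, and*

$$\liminf_{c\to\infty}|\beta'b_{[c]}|=0.$$

*Under (A3), this set can be chosen so that every unit vector is a limit point of $\pm b_{[c]}$.*

*(b) For every $\beta$ and every continuously differentiable link whose derivative is nonzero almost everywhere, $|\beta'b_{[c]}|\to1$.*

The proof is given in the Appendix. Part (b) uses the local linearization behind the method of Wang et al. (2020), together with a bound on the shape of most k-means cells. It makes no use of ellipticity. When the clusters are small, it is the approximate linearity of the link that makes the method work.

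### 2.6. Sample version

Take an independent sample from model (2), with a fixed partition, fixed slices and nonzero slopes. The SIR matrix of each cluster has a simple largest eigenvalue, so the law of large numbers gives $\widehat B\widehat B'\to BB'$ almost surely. In the model of Theorem 3, the squared cosine between the estimate and $\beta$ therefore tends to $0$ for cluster-based SIR and to $1$ for classical SIR.

The same holds for the optimal empirical k-means partition when the population optimum is unique. The empirical centres then converge almost surely (Pollard, 1981). The required moments converge uniformly over polyhedra with at most $c-1$ facets, which form a Vapnik–Chervonenkis class, and their limits are continuous in the centres.

## 3. Extension to multiple indices model

Let $2\le K<p$, and let $\beta_1,\dots,\beta_K$ be an orthonormal basis of $E$. "Almost every basis" means almost every $\beta_1$ and then almost every completion. We take $y=Z+\varepsilon$ with $Z\in\{0,\dots,K\}$ and

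$$P(Z=k|\mathbf x)=\frac1{K+1}+\eta\,h_k(\mathbf x'\beta_k),\qquad k=1,\dots,K, \tag{4}$$

where the $h_k\in\mathcal D$ are nonzero and $\eta>0$ is small. The law of $y$ given $\mathbf x$ determines each $h_k(\mathbf x'\beta_k)$, so the smallest e.d.r. space is exactly $E$.

Use at least $K+1$ slices. A nontrivial linear combination of the densities of $Q_0,\dots,Q_K$ is a positive function times a nonzero polynomial in $e^y$ of degree at most $K$. It cannot integrate to zero on $K+1$ disjoint intervals. Hence the matrix with entries $Q_k(s)-Q_0(s)$ has rank $K$.

It follows, as from (3), that the SIR space of cluster $j$ is spanned by the slopes $w_{j1},\dots,w_{jK}$ of the functions $h_k(\mathbf x'\beta_k)$. Cluster-based SIR returns the span of the first $K$ eigenvectors of $\sum_jP_j$, where $P_j$ is the orthogonal projector onto this space.

**Theorem 6.** *Assume (A1) and fix a partition. For almost every basis, each of the following outcomes occurs for a model (4) in which all $P_j$ have rank $K$.*

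*(i) If some cluster is not elliptical: the returned space differs from $E$.*

*(ii) Under (A2), if $c\ge2$: the returned space is orthogonal to $\beta_1$.*

*(iii) Under (A2) and (A3): the returned space is any prescribed subspace of dimension $K$.*

**Proof.** For (i) and (ii), use Lemma 1 to choose $h_k$ with $w_{jk}=\beta_k$ for all $j$ and all $k\ge2$. Let $P_0$ be the projector onto $\mathrm{Span}(\beta_2,\dots,\beta_K)$, and put $u_j=(I_p-P_0)w_{j1}$. If all $u_j$ are nonzero, then

$$\sum_jP_j=cP_0+\sum_ju_ju_j'/\|u_j\|^2 .$$

Since $K<p$, a given vector not collinear with $\beta_1$ lies outside $E$ for almost every completion.

For (i), this remark and Lemma 3 show that Lemma 4 applies to the image of $W(\beta_1)$ under $I_p-P_0$, acting on each component. For a suitable $h_1$, the vector $\sum_jP_j\beta_1$ is then not collinear with $\beta_1$. It is orthogonal to $\beta_2,\dots,\beta_K$, so it lies outside $E$. Hence $E$ is not spanned by eigenvectors.

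For (ii), take $h_1$ from Theorem 3. For almost every completion the $u_j$ are nonzero and orthogonal to $\beta_1$. So $\sum_jP_j$ has rank at least $K$ and annihilates $\beta_1$.

For (iii), the proof of Theorem 4, applied to each $\beta_k$, gives $h_k$ whose slopes all equal the $k$th vector of a basis of the prescribed space. □

## 4. The standard normal predictor

In this section $\mathbf x\sim\mathcal N(0,I_p)$, so (A3) fails. We take $c\ge2$ and assume that each $C_j$ is the Voronoi cell of its mean $\mu_j$, as at any fixed point of k-means. We write $j\sim k$ when $C_j$ and $C_k$ share a facet.

### 4.1. Description of all attainable slopes

Let $V(\beta)$ be the space of $(v_1,\dots,v_c)\in(\mathbb R^p)^c$ such that

$$v_j'\beta=v_j'\mu_j=0\ \text{ for all }j,\qquad (v_j-v_k)'(\mu_j-\mu_k)=0\ \text{ for }j\sim k .$$

If neighbouring centres are joined by rigid bars, these are the infinitesimal motions orthogonal to $\beta$ that also preserve distances to the origin.

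**Theorem 7.** *In this setting, for almost every $\beta$,*

$$W(\beta)=\Big\{(w_1,\dots,w_c):\ \sum_j\pi_j\,v_j'\Sigma_jw_j=0\ \text{ for all }v\in V(\beta)\Big\}.$$

**Proof.** Let $\varphi=((x-\mu_j)\mathbb I_{C_j})_{j}$. By Lemma 1 we must show that $\mathcal N_\varphi(\beta)=V(\beta)$.

Let $v\in V(\beta)$ and $h\in\mathcal D$. As in the identity of Stein (1981),

$$v_j'(x-\mu_j)\,h(x'\beta)f(x)=-\mathrm{div}\{v_j\,h(x'\beta)f(x)\}.$$

Integrate over $C_j$ and sum over $j$. The facet between $C_j$ and $C_k$ is normal to $\mu_j-\mu_k$, so its two boundary terms cancel. Hence $v\in\mathcal N_\varphi(\beta)$.

Conversely, let $v=(v_j)$ be one of the polynomial maps of Lemma 2(i). As in the proof of Theorem 2, $v_j(\partial)'((x-\mu_j)f)=0$ on $\mathbb R^p$. Since $\mathbb E(\mathbf x|t)=t\beta$, Lemma 2(ii) gives $v_j(\xi)'\xi\equiv0$ and $v_j(\xi)'\mu_j\equiv0$.

Let $j\sim k$. Let $\mathcal H\supset C_j$ be the half-space bounded by their common facet, with outward unit normal $\theta$ and boundary surface measure $\sigma$. Near a relative interior point of the facet, the equation $v(\partial)'(\varphi f)=0$ reduces to

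$$(v_j-v_k)(\partial)'(xf\,\mathbb I_{\mathcal H})=0 .$$

Now $xf\mathbb I_{\mathcal H}=-\nabla(f\mathbb I_{\mathcal H})-\theta f\sigma$, and $(v_j-v_k)(\partial)'\nabla=0$. So $r(\partial)(f\sigma)=0$ near that point, where $r=\theta'(v_j-v_k)$.

Expand $r(\partial)=\sum_l\partial_\theta^l\,r_l$, where each $r_l$ is a polynomial in the tangential derivatives. The derivatives of a Dirac mass are linearly independent, so each $r_l$ annihilates the $(p-1)$-dimensional normal density on an open set, and therefore everywhere. Taking Fourier transforms gives $r_l=0$. Thus $r\equiv0$, and $v(\beta)\in V(\beta)$. □

For $p=2$ and almost every $\beta$, we have $V(\beta)=\{0\}$. Indeed $v_j=0$ when $\mu_j\ne0$, and a centre at the origin is fixed by any neighbour. So in the plane every tuple of directions is attainable.

For general $p$, suppose the centres span $\mathbb R^p$ and the bars allow only the rigid motions $v_j=S\mu_j+v_0$, with $S$ skew-symmetric. The remaining conditions are then $v_0=0$ and $S\beta=0$. The $pc$ coordinates of the slopes obey exactly $(p-1)(p-2)/2$ independent linear constraints, however large $c$ is.

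### 4.2. An explicit example

Take $c=2$, with half-spaces defined by the sign of the first coordinate. Let $e_1$ be the first basis vector, $\gamma=e_1'\beta\in(0,1)$ and $J(u)=\int_0^ue^{s^2/2}ds$. Then $\mu_j=\pm\sqrt{2/\pi}\,e_1$ and $\Sigma_j=I_p-\frac2\pi e_1e_1'$.

For $h(t)=\sin\omega t$, symmetry and direct integration give

$$\mathbb E(\mathbf xh(t)|C_j)=\omega e^{-\omega^2/2}\beta,\qquad \mathbb E(h(t)|C_j)=\pm\sqrt{2/\pi}\;e^{-\omega^2/2}J(\omega\gamma).$$

Both clusters therefore have the slope

$$e^{-\omega^2/2}\Big\{\omega\beta-\frac{2}{\pi-2}\big(J(\omega\gamma)-\omega\gamma\big)e_1\Big\}.$$

It is nonzero for $\omega>0$, and it is orthogonal to $\beta$ exactly when

$$\frac{J(\omega\gamma)}{\omega\gamma}=1+\frac{\pi-2}{2\gamma^2}.$$

The left side increases from $1$ to infinity, so there is a unique positive solution. For $\beta=(1,-1,0,\dots,0)'/\sqrt2$, the index simulated by Kuentz and Saracco, it is $\omega\approx2.69$. With the link $\frac12+\frac13\sin\omega t$, the population squared cosine is $1$ for classical SIR and $0$ with two clusters.

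## 5. Concluding remarks

For almost every index, the condition (LC) is necessary for cluster-based SIR to be valid over all links. For analytic densities it fails in every partition with $c\ge2$, and the resulting error can be a right angle. Under (A3) as well, the within-cluster inverse regression curves do not identify the index.

These results have limits. The links of Theorems 3 and 4 need not be monotone, and we give no lower bound on the strength of their signal. The results are therefore compatible with good numerical performance for regular links, which Theorem 5(b) supports within model (2). The exceptional null set may contain indices of practical interest, such as sparse ones.

Analyticity cannot be replaced by infinite differentiability in Theorem 3, since well separated, compactly supported elliptical components satisfy (LC). We do not know whether Theorem 3 holds for every continuous positive density satisfying (A1).

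## Appendix. Proof of Theorem 5

Let $\rho(x)$ be the distance from $x$ to the nearest of the $c$ optimal centres. Put $e_c=(\mathbb E\rho(\mathbf x)^2)^{1/2}$ and $\ell=c^{-1/p}$. We use three facts valid for any density with a moment of order greater than two (Graf & Luschgy, 2000, Theorems 4.1, 6.2 and 7.5).

- The optimal cells have positive probability, and their centres are the means $\mu_j$.
- The ratio $e_c/\ell$ tends to some $\kappa\in(0,\infty)$.
- The empirical measure of the centres converges weakly to the probability $\nu$ with density proportional to $f^{p/(p+2)}$.

Write $G_c=BB'/c$. This matrix has trace one.

*Step 1: Cells shrink locally.*

Under (A2), $\nu$ has full support, so $\rho\to0$ uniformly on compact sets. Suppose $C_j$ contains a point at distance at least $\delta$ from $\mu_j$. By convexity it contains a point $z$ with $\rho(z)=\|z-\mu_j\|=\delta$. Hence the cells with centres in a fixed bounded set have diameters tending to zero uniformly.

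*Step 2: Staircase links.*

Fix an integer $m\ge2$ and a Lipschitz $g\in\mathcal L_\alpha$, and put $\tau=1/(2m)$. Let $s_\delta$ be the continuous function which, for each integer $k$, rises linearly from $k\delta$ to $(k+1)\delta$ on $[k\delta,(k+\tau)\delta]$ and is then constant up to $(k+1)\delta$.

The function $g\circ s_\delta-g$ has supremum norm $O(\delta)$ and a Lipschitz constant bounded in $\delta$. So $\|g\circ s_\delta-g\|_\alpha=O(\delta^{1-\alpha})$ as $\delta\to0$.

Let $R_\delta$ be the closed set of $x$ for which $x'\beta$ lies in one of the rising intervals. Under $\nu$ the variable $x'\beta$ has a density, so $\nu(R_\delta)\to\tau$. Fix a small $\delta$ with $\nu(R_\delta)<1/m$. Choose a bounded open set $U$ with $\nu(U)>1-1/m$ whose closure misses $R_\delta$.

For large $c$, more than $(1-1/m)c$ centres lie in $U$, and by Step 1 their cells miss $R_\delta$. These cells are convex, so $g\circ s_\delta(x'\beta)$ is constant on each and has slope zero there.

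*Step 3: Proof of (a).*

Take $\beta$ for which Theorem 3 holds for every $c\ge2$. Let $O_m$ be the set of $g\in\mathcal L_\alpha$ such that, for some $c\ge m$, all slopes are nonzero and $\beta'G_c\beta<1/m$. This set is open, because slopes are continuous in $g$.

To see that it is dense, start from a Lipschitz link $g\in\mathcal L_\alpha$. Choose $\delta$ and $c\geq m$ as in Step 2, and take $h$ from Theorem 3 for this partition. For all small $\eta\ne0$, the link $g\circ s_\delta+\eta h$ has nonzero slopes. In more than $(1-1/m)c$ clusters its slope is $\eta w_j(h)$, which is orthogonal to $\beta$. So it belongs to $O_m$.

For each $c$ and $j$, the condition $w_j(g)\ne0$ also defines a dense open set. By Baire's theorem, the intersection of all these sets is a dense $G_\delta$. The largest eigenvalue of $G_c$ is at least $1/p$, so $(\beta'b_{[c]})^2\le p\,\beta'G_c\beta$. This proves the first assertion.

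Under (A3), take $\beta$ for which Theorem 4 also holds for every $c$. Repeat the argument for each $b$ in a countable dense subset of the sphere, with $h$ from the proof of Theorem 4 and the condition $b'G_cb>1-1/m$. This condition forces the second eigenvalue of $G_c$ below $1/m$, and therefore $(b'b_{[c]})^2>1-2/m$.

*Step 4: Most cells are comparable to balls.*

Let $g$ be as in (b), with derivative $\dot g$, and fix $\tau\in(0,1)$. The open set where $f(x)>0$ and $\dot g(x'\beta)\ne0$ has $\nu$-measure one. Inside it, choose a bounded open set $U$ with $\nu(U)>1-\tau$ and a compact neighbourhood $U_1$ of its closure.

Call a centre *crowded* if another centre lies at distance less than $\delta\ell$. Keep a maximal subset of centres with mutual distances at least $\delta\ell$. Each discarded centre is within $\delta\ell$ of at least one and at most $3^p$ kept centres. So the number of crowded centres is at most $1+3^p$ times the number discarded.

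If at least $\tau c$ centres are crowded, Minkowski's inequality applied to the kept centres gives

$$e_{\lfloor(1-\tau_1)c\rfloor}\le e_c+\delta\ell,\qquad \tau_1=\tau/(1+3^p).$$

Fix $\delta\in(0,1]$ smaller than $\kappa\{(1-\tau_1)^{-1/p}-1\}$. The inequality then fails for large $c$, so fewer than $\tau c$ centres are crowded.

Let $R\geq1$. Call an uncrowded centre $\mu_j\in U$ *long* if $C_j$ contains a point $z_j$ at distance $R\ell$ from it. On the ball of radius $R\ell/2$ about $z_j$ we have $\rho\ge R\ell/2$, and this ball lies in $U_1$ for large $c$. Uncrowded centres are $\delta\ell$-separated, so a point belongs to at most $(4R/\delta)^p$ such balls. If there are $N$ long centres, then

$$N\,\Omega_p\,(R\ell/2)^{p+2}\min_{U_1}f\ \le\ (4R/\delta)^p\,e_c^2,$$

where $\Omega_p$ is the volume of the unit ball. Hence $N\le A\,\delta^{-p}R^{-2}c$ for large $c$, with $A$ independent of $R$. Fix $R$ so that this bound is at most $\tau c$.

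For large $c$, at least $(1-3\tau)c$ cells therefore lie in $U_1$, contain the ball of radius $\delta\ell/2$ about their centre, and are contained in the ball of radius $R\ell$ about it.

*Step 5: Proof of (b).*

On each of these cells the conditional density is $O(\ell^{-p})$. Every one-dimensional projection thus has density $O(\ell^{-1})$, and so $\|\Sigma_j^{-1}\|=O(\ell^{-2})$. Uniformly over these cells,

$$g(x'\beta)=g(\mu_j'\beta)+\dot g(\mu_j'\beta)\,\beta'(x-\mu_j)+o(\ell),\qquad x\in C_j .$$

It follows that $w_j(g)=\dot g(\mu_j'\beta)\beta+o(1)$, where $|\dot g(\mu_j'\beta)|$ is bounded away from zero. In operator norm, $\limsup_c\|G_c-\beta\beta'\|\le3\tau$. Since $\tau$ is arbitrary, $G_c\to\beta\beta'$. □

## References

Cook, R. D., & Nachtsheim, C. J. (1994). Reweighting to achieve elliptically contoured covariates in regression. *Journal of the American Statistical Association*, *89*, 592–599.

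Duan, N., & Li, K. C. (1991). Slicing regression: A link-free regression method. *The Annals of Statistics*, *19*, 505–530.

Eaton, M. L. (1986). A characterization of spherical distributions. *Journal of Multivariate Analysis*, *20*, 272–276.

Graf, S., & Luschgy, H. (2000). *Foundations of quantization for probability distributions*. Lecture Notes in Mathematics 1730. Berlin: Springer.

Hall, P., & Li, K. C. (1993). On almost linearity of low dimensional projections from high dimensional data. *The Annals of Statistics*, *21*, 867–889.

Kuentz, V., & Saracco, J. (2010). Cluster-based Sliced Inverse Regression. *Journal of the Korean Statistical Society*, *39*, 251–267.

Li, B., & Dong, Y. (2009). Dimension reduction for nonelliptically distributed predictors. *The Annals of Statistics*, *37*, 1272–1298.

Li, K. C. (1991). Sliced inverse regression for dimension reduction, with discussion. *Journal of the American Statistical Association*, *86*, 316–342.

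Li, L., Cook, R. D., & Nachtsheim, C. J. (2004). Cluster-based estimation for sufficient dimension reduction. *Computational Statistics & Data Analysis*, *47*, 175–193.

Luo, W., & Guo, Y. (2023). Adjusting inverse regression for predictors with clustered distribution. arXiv:2308.15038.

Ma, Y., & Zhu, L. (2012). A semiparametric approach to dimension reduction. *Journal of the American Statistical Association*, *107*, 168–179.

Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift*, *44*, 612–618.

Pollard, D. (1981). Strong consistency of k-means clustering. *The Annals of Statistics*, *9*, 135–140.

Smith, K. T., Solmon, D. C., & Wagner, S. L. (1977). Practical and mathematical aspects of the problem of reconstructing objects from radiographs. *Bulletin of the American Mathematical Society*, *83*, 1227–1270.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics*, *9*, 1135–1151.

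Wang, Q., Yin, X., Li, B., & Tang, Z. (2020). On aggregate dimension reduction. *Statistica Sinica*, *30*, 1027–1048.
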